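# STAGGERED POWER OF TWO POLICIES FOR A PLANAR DISTRIBUTION PROBLEM WITH A CONSTANT PERFORMANCE BOUND

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider production/distribution networks with constant demand in which the retailers are end nodes served by an uncapacitated truck. Each delivery incurs a fixed truck cost, a fixed cost per stop, and a cost proportional to the travelling salesman tour length. The remaining nodes have an arbitrary monotone submodular order cost.

Herer and Roundy bounded the cost of power of two policies for such systems by a factor that grows with the number of retailers. We show that if the retailers lie in the Euclidean plane and their starting times may be staggered, then power of two reorder intervals achieve a factor of 81. The policy is computed in polynomial time and is compared with all feasible policies.

In general metric spaces, staggered power of two policies admit no constant bound. There a randomized policy with unequal delivery intervals achieves a factor of 2.25 in expectation.

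## 1 Introduction

We study when to send a truck from a depot to $N$ retailers, and when to replenish the inventories that supply them. Demand is constant and known, deliveries are instantaneous, and the truck has unlimited capacity. The objective is the long run average of the holding and order costs.

Herer and Roundy (1990, 1997) write the order cost as $G+mT$, where $G$ is monotone submodular and $T$ is, in their main application, the tour length. Their Theorem 1 assumes a monotone submodular $K$ with $T\le K\le\alpha T$. It gives a power of two policy within a factor $1.021\sqrt{\alpha\gamma}$ of optimal, where $\gamma\le1$ reflects the share of the order cost due to routing. Their best asymptotic bound in the plane is $O(\log N)$. The tree embeddings of Fakcharoenphol, Rao and Talwar (2004) give $\alpha=O(\log N)$, which improves this to $O(\sqrt{\log N})$.

In those policies every node starts its sequence of orders at time zero. We keep the power of two intervals and choose the starting times. In a *staggered power of two policy*, node $v$ orders at times $s_v,s_v+\tau_v,s_v+2\tau_v,\dots$, where $\tau_v$ is an integer power of two times a base period $b$, and $0\le s_v<\tau_v$. A single start-up order at time zero is also allowed. Each retailer still receives equal lots at equal intervals.

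Our main result, Theorem 1, is that in the Euclidean plane these policies come within an absolute constant of optimal. The parameter $\alpha$ disappears from the bound.

We make one assumption on costs that Herer and Roundy do not. At the retailers, which are end nodes of the network, $G$ must consist of a truck cost and stop costs. It may be any monotone submodular function on the other nodes. This covers the three examples of $G$ in their Section 3 and all of their experiments. Our constant, 81, is large, so Theorem 1 is an asymptotic improvement. If equal delivery intervals are not required, Theorem 2 gives an expected factor of 2.25 in every metric space, under the same cost assumption. Theorem 3 shows that Theorem 1 cannot be extended to every metric space.

Constant bounds for submodular costs are due to Roundy (1985, 1986) and Federgruen, Queyranne and Zheng (1992). For routing costs, Fukunaga, Nikzad and Ravi (2014) obtain constant factors relative to the best policy in a periodic class. Bosman and Olver (2020) obtain $O(\log\log N)$ against all policies over a finite horizon with varying demand, without equal intervals. Levi, Perakis and Zhang (2026) report this as the best bound known for that problem.

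The work closest to our scheduling step is Bosman et al. (2017), where each retailer has a maximum time between visits. They give an $O(\log N)$ approximation for the average tour length and show that synchronized schedules can lose a logarithmic factor in general metrics. They also use staggered starting times to balance workloads on trees. We know of no earlier constant bound, against all policies, for equal delivery intervals in the plane.

Section 2 gives the model and proves Theorem 1. Section 3 treats the one warehouse system and unequal intervals. Section 4 contains the lower bound, and Section 5 lists open questions.

## 2 Cost Bounds for Production/Distribution Systems

We use the following notation.

- $V$: the nodes of an acyclic bill of material network.
- $R$: the retailers, a set of $N$ nodes that have no successors.
- $r_0$: the depot.
- $D(u,v)$: the distance between two locations.
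- $T(S)$: the length of a shortest tour through $r_0$ and $S\cap R$.
- $E$: the routes, that is, the directed paths of the network that end at a node with external demand.
- $d^e,h^e$: the demand rate and echelon holding cost rate of route $e$, both positive.

Holding costs are computed by routes, as in Roundy (1986). A unit sold through route $e$ is charged $h^e$ times its *age*, the time from its order by the first node of $e$ to its sale. Every node lies on a route. There is no initial stock and no backlogging.

When the nodes in $S$ order together, the cost is $L(S)=G(S)+mT(S)$, where

$$G(S)=G_0(S\setminus R)+c_0\,1_{(S\cap R\ne\emptyset)}+\sum_{i\in S\cap R}c_i. \tag{1}$$

Here $G_0$ is monotone submodular, $G_0(\emptyset)=0$, and $m,c_0,c_i\ge0$. We assume $L(\{v\})>0$ for all $v$. For statements about running time, the data are rational and $G_0$ is given by an evaluation oracle.

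Our lower bound uses an order frequency $f_v>0$ for each node, and a travel frequency $z_{uv}\ge0$ for each ordered pair in $R\cup\{r_0\}$. Define

$$\mathcal H(f)=\sum_{e\in E}\frac{h^ed^e}{2\min_{v\in e}f_v},\qquad \hat G(f)=\int_0^\infty G(\{v:f_v\ge s\})\,ds,\qquad Z=\sum_{u,v}D(u,v)z_{uv}.$$

Let

$$C^*=\min\ \mathcal H(f)+\hat G(f)+mZ \tag{2}$$

subject to:

$$\sum_u z_{ui}=\sum_u z_{iu}\quad(i\in R),\qquad\qquad \sum_{u\notin S,\ v\in S}z_{uv}\ge f_i\quad(i\in S\subseteq R).$$

Since $G$ is submodular, $\hat G$ is convex and positively homogeneous (Lovász 1983). The constraints can be separated by minimum cut computations. The ellipsoid method (Grötschel, Lovász and Schrijver 1988) therefore finds, in polynomial time, a rational feasible solution of value at most $1.001\,C^*$. We fix such a solution $(f,z)$.

**Theorem 1** *Suppose that $G$ has the form (1), and that the depot and retailers lie in the Euclidean plane. Every policy has long run average cost at least $C^*$. For any base period $b$, a staggered power of two policy of cost at most $81\,C^*$ can be computed in polynomial time.*

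**Proof:** We turn $(f,z)$ into tours and cover the tours by curves of bounded slope. We then reconnect these curves in order of height, so that the curves through any one retailer are consecutive. Finally we assign times so that consecutive curves give evenly spaced deliveries.

**Claim 1.1** *In any metric space, every policy costs at least $tC^*$ during $[0,t)$. Moreover, one can compute tours $P$ through $r_0$, with lengths $|P|$ and rational weights $w_P\ge0$, such that*

$$\sum_Pw_P=\max_{i\in R}f_i,\qquad \sum_{P\ni i}w_P=f_i\quad(i\in R),\qquad \sum_Pw_P|P|\le2Z. \tag{3}$$

**Proof:** Count the orders of each node and the trips between each pair of locations during $[0,t)$, and divide by $t$. This gives a feasible solution $(f',z')$ of (2) that accounts exactly for the mileage. Since $\hat G$ is subadditive, the other order costs total at least $t\hat G(f')$.

If $v\in e$, the age of a unit sold through $e$ is at least the time since the last order of $v$. The orders of $v$ divide $[0,t)$ into at most $tf'_v$ intervals. By Cauchy–Schwarz the average age is at least $1/(2f'_v)$. The holding cost is therefore at least $t\mathcal H(f')$.

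For (3) we use a theorem of Bang-Jensen, Frank and Jackson (1995), in the polynomial time form of Post and Swamy (2015). Consider a rooted digraph with rational capacities, in which entering capacity is at least leaving capacity at every non-root node. Given $F\ge0$, one can compute weighted arborescences out of the root, of total weight $F$, that respect the capacities. They contain each node $i$ with weight at least $\min(F,\lambda_i)$, where $\lambda_i$ is the maximum flow from the root to $i$.

Apply this to $z$ with $F=\max_{i\in R}f_i$. Double and shortcut each arborescence. Remove surplus visits by further shortcuts, splitting at most one weight per retailer. This proves Claim 1.1.

Set $\theta=40.25$. For each retailer $i$, let $\tau_i$ be the smallest power of two times $b$ that is at least $\theta/f_i$. Let $\tau_{\max}$ and $\tau_{\min}$ be the largest and smallest of these intervals. Retailer $i$ needs $k_i=\tau_{\max}/\tau_i$ deliveries in each cycle of length $\tau_{\max}$.

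List the depot first, and then the retailers by non-increasing $k_i$. The words *earlier* and *later* refer to this list. Write $v=(x_v,y_v)$, let $\|\cdot\|$ be the maximum norm, and define

$$\rho_v=\min\{\|u-v\|:u\text{ is earlier than }v\}.$$

A retailer with $\rho_v=0$ can use a subset of the delivery times of an earlier point at the same location, with no extra travel. We remove such retailers from the tours and assume $\rho_v>0$.

An *$x$-graph* is the graph $y=\phi(x)$ of a continuous piecewise linear function on a closed interval, with slopes in $[-2,2]$. A *$y$-graph* is defined with the axes exchanged. The *width* of a graph is the length of its interval. A graph *serves* $v$ if it passes through $v$ and its interval extends at least $\rho_v/3$ on each side of $v$.

The next claim is a discrete version of the stopping time decompositions into Lipschitz graphs of David and Semmes (1991).

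**Claim 1.2** *For each tour $P$ one can compute graphs of total width at most $\frac{16}{3}|P|$ that together serve every retailer on $P$.*

**Proof:** A *section* is a subpath of $P$ whose two ends are earlier than all of its interior vertices. Splitting a section at its earliest interior vertex gives two sections. Cut $P$ at the depot and at its earliest retailer, and apply the following procedure to the two resulting sections.

Let the section run from $u$ to $u'$, and put $\omega=\|u'-u\|$. By symmetry assume $x_{u'}-x_u=\omega$. We maintain a polygon from $u$ to $u'$ whose sides are chords of sections, starting with the single side $uu'$. Lengths are measured in the maximum norm.

A run of consecutive sides is *slow* if the net increase of $x$ along it is less than half its length. A side that lies in a slow run is *frozen*. While some unfrozen side is the chord of a section with an interior vertex, split that section. Frozen sides are not split, so a slow run stays slow.

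Call a splitting vertex $v$ *accepted* if neither new side is frozen immediately after its split. At that moment no run beginning or ending at $v$ is slow. Between $v$ and any other vertex of the polygon, $x$ therefore increases strictly in the direction of the polygon, and $|\Delta y|\le2\Delta x$.

Joining $u$, the accepted vertices and $u'$ in order thus gives an $x$-graph. It serves each accepted $v$, because $\rho_v\le2(x_v-x_u)$ and $\rho_v\le2(x_{u'}-x_v)$. Extend it horizontally by $\omega/3$ beyond the later of $u$ and $u'$. It then serves that vertex too.

Now apply the procedure recursively to the section of each frozen side. The initial side is never frozen, so these sections are smaller. A splitting vertex that was not accepted is the later end of a frozen side, and is served in the recursive call. Hence every retailer on $P$ is served.

To bound the widths, consider one call. Let $\beta$ and $\sigma$ be the total lengths of the frozen and unfrozen sides of its final polygon. The *excess* of a side is its length minus its increase in $x$. Excesses are non-negative and sum to $\beta+\sigma-\omega$. A minimal family of slow runs covering the frozen sides covers each side at most twice, and each such run has excess at least half its length. Therefore

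$$\beta+\sigma-\omega\ge\beta/4.$$

Let $\omega_0$ be the sum of $\omega$ over the first two calls. Summing over all calls, we have $\sum\omega=\omega_0+\sum\beta$. Also $\sum\sigma\le|P|$, since the final unfrozen sides are distinct edges of $P$. Thus $\omega_0+\frac14\sum\beta\le|P|$, and so $\sum\omega\le4|P|$. Each graph has width $4\omega/3$. This proves Claim 1.2.

Choose a positive integer $q$ such that all the numbers $8qw_P\tau_{\max}/\theta$ are integers. Take that many copies of the graphs of each tour $P$, and call the copies *strands*. By (3), retailer $v$ is served by at least $8qk_v$ strands.

Give $v$ type $x$ if at least $4qk_v$ of these strands are $x$-graphs, and type $y$ otherwise. The following construction is carried out separately for the two types. We describe it for retailers of type $x$ and strands that are $x$-graphs.

Let $\ell_v$ be the power of two with $3\ell_v<\rho_v\le6\ell_v$. Let $I_v$ be the interval $[j\ell_v,(j+1)\ell_v)$, with $j$ an integer, that contains $x_v$. Any two of these intervals are nested or disjoint.

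Process the retailers in order. A strand serving $v$ is *taken* if an earlier retailer has claimed an arc of it that contains $v$.

- If at least $2qk_v$ strands serving $v$ are taken, then $v$ is a *rider*.
- Otherwise $v$ is an *anchor*. It selects $n_v=2qk_v$ strands that serve it and are not taken, and claims their arcs over $I_v$.

Let $A=\sum_ak_a\ell_a$, summed over the anchors of both types.

**Claim 1.3** $A\le\frac{128}{3}\,\tau_{\max}Z/\theta$.

**Proof:** Suppose that $a$ and a later anchor $v$ claim arcs of the same strand. Then $x_v\notin I_a$. Also $3\ell_v<\rho_v\le2|x_v-x_a|$, so $x_a\notin I_v$. The two intervals are therefore disjoint.

It follows that $2qA$ is at most the total width of the strands. By Claim 1.2 and (3), this width is at most $\frac{16}{3}\cdot16q\tau_{\max}Z/\theta$. This proves Claim 1.3.

We next reconnect the claimed arcs. Anchor $a$ owns $n_a$ *labels*, numbered $0,\dots,n_a-1$. For each $x$ we keep a list of the labels of the anchors with $x\in I_a$. The list has one entry for each claimed arc over $x$, and its $j$th entry is given the height of the $j$th lowest arc.

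As $x$ runs over $I_a$, each label of $a$ traces a curve with finitely many jumps. Its *track* is this curve, with the jumps filled in by vertical segments.

The lists are built by inserting the anchors in order. For $x$ in the closure of $I_a$, define the band

$$J_a(x)=\bigl[\,y_a-2|x-x_a|,\ y_a+2|x-x_a|\,\bigr].$$

The arcs of $a$ lie in this band. The vertical segments $\{\xi\}\times J_a(\xi)$ at the two endpoints $\xi$ of $I_a$ are the *walls* of $a$. Their total length is $4\ell_a$. By the definition of $\rho_a$,

$$|y_v-y_a|>3\ell_a\quad\text{if $v$ is earlier than $a$ and }x_v\in I_a. \tag{4}$$

To insert $a$, consider each earlier anchor $a'$ whose interval meets $I_a$.

- If $I_{a'}\supseteq I_a$, call an arc of $a'$ *low* when its height at $x_a$ is less than $y_a$.
- Otherwise $I_{a'}\subsetneq I_a$ and $\ell_{a'}\le\ell_a/2$. By (4), the arcs and walls of $a'$ lie either all strictly below $y_a-2\ell_a$ or all strictly above $y_a+2\ell_a$. Call its arcs *low* in the first case.

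In both cases no low arc lies above $J_a(x)$, and no other earlier arc lies below it. For each $x\in I_a$, insert the labels of $a$ in numerical order, after as many entries as there are low arcs over $x$.

**Claim 1.4** *The following hold after every insertion.*

*(a) The tracks of an anchor pass through that anchor. The labels located at a retailer are not changed by later anchors.*

*(b) Apart from its jumps, each track of anchor $a$ has Euclidean length at most $\sqrt5\,\ell_a$.*

*(c) Every jump is contained in the union of the walls. The total length of the jumps of all tracks is at most $4\sum_an_a\ell_a$.*

**Proof:** Consider the insertion of $a$ at a fixed $x$. Entries below $J_a(x)$ precede the insertion point, entries above it follow that point, and the new heights lie in the band. Thus labels outside the band keep their heights, and all other labels end up in the band. Since $J_a(x_a)=\{y_a\}$, this and (4) prove (a).

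Between consecutive endpoints of the anchors' intervals the list is constant. The $j$th smallest of several functions with slopes in $[-2,2]$ also has slopes in $[-2,2]$. This proves (b).

For (c), we first show that the insertion moves the old labels at $x$ by at most $n_a|J_a(x)|$ in total. Fix a height $y$ in the band. Suppose that $c$ labels had height at most $y$ before the insertion. Afterwards the first $c+s$ entries do, where $0\le s\le n_a$. The old labels among these form an initial segment of the old list, with between $c+s-n_a$ and $c+s$ members. So at most $n_a$ old labels cross $y$. Integrating over $y$ gives the bound.

Now fix $\xi$, and compare the list at $\xi$ with its limit from the left. We show by induction that whenever $(\xi,y)$ is on no wall, the two lists have the same sequence of labels at height $y$, and no label jumps across $y$. An insertion matters only if $\xi$ is in the closure of $I_a$.

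If $\xi$ is an endpoint of $I_a$, one of the two lists changes. The change is confined to $J_a(\xi)$, which becomes a wall. The total jump length grows by at most $n_a|J_a(\xi)|$.

If $\xi$ is interior to $I_a$, every wall at $\xi$ belongs to an anchor whose interval is strictly inside $I_a$. Such walls miss $J_a(\xi)$, so the two lists agree within the band. The insertion point within this common sublist is given by the number of low arcs in the band. All earlier arcs in the band extend over the whole of $I_a$, so this number is the same on both sides. The lists therefore still agree within the band, and no jump changes.

The two endpoints of $I_a$ together add at most $4n_a\ell_a$ to the jumps. This proves Claim 1.4.

**Claim 1.5** *One can choose starting times for the retailers, all multiples of $\tau_{\min}$, so that the tours of one cycle have total length at most $76A$.*

**Proof:** A cycle has $M=\tau_{\max}/\tau_{\min}$ periods, numbered $0,\dots,M-1$. The *color* of a period is its number with the $\log_2M$ binary digits reversed. For a power of two $k\le M$, a *$k$-block* is a set of colors $\{jk,\dots,(j+1)k-1\}$.

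A $k$-block fixes the leading digits of the color, and hence the trailing digits of the period. It is therefore a residue class of periods modulo $M/k$. This is the familiar bit reversal correspondence, and it reduces our task to giving each retailer $v$ a $k_v$-block.

The depot has all $M$ colors. We assign blocks to the retailers of both types in order. For each color we also build a road system, in which every retailer having that color is joined to an earlier point having it.

*Anchors.* Give anchor $a$ the first $k_a$ colors of an earlier point that attains $\rho_a$. Build the segment between the two points in these colors. Its length is at most $\sqrt2\rho_a$, so these roads have total length at most $6\sqrt2A$.

If the block of $a$ starts at color $c$, give its label $s$ the color $c+(\lfloor s/q\rfloor\bmod k_a)$. Among each group of $q$ labels with the same value of $\lfloor s/q\rfloor$, build the shortest final track in that color. By Claim 1.4 these roads have total length at most

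$$\frac1q\sum_an_a(\sqrt5+4)\ell_a=(8+2\sqrt5)A.$$

*Interior riders.* At least $2qk_v$ consecutive list entries are located at a rider $v$. Call $v$ *interior* if none of these entries is the first or last label of an anchor.

The lists are formed by inserting whole sequences of labels. Hence two adjacent entries are consecutive labels of one anchor, unless one of them is a first or last label. The labels at an interior rider are therefore consecutive labels of a single earlier anchor $a$.

These labels include all of $jqk_v,\dots,(j+1)qk_v-1$ for some $j$. Since $k_v$ divides $k_a$, their colors form a $k_v$-block, which we give to $v$. In each of these colors a track already built joins $v$ to $a$.

*Other riders.* Fix a type and a power of two $k$. Consider the stage at which exactly the anchors with $k_a\ge k$ have been inserted. Let $X_k$ be the union of their walls and of the tracks of their first and last labels at that stage. All jumps lie in walls, so $X_k$ has length at most

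$$(4+2\sqrt5)\sum_{a:\,k_a\ge k}\ell_a.$$

A rider $v$ of this type that has $k_v=k$ and is not interior lies on one of these tracks. By Claim 1.4(a), its connected component of $X_k$ contains an anchor earlier than $v$.

Give all such riders in a component the first $k$ colors of the earliest anchor in that component, and build the component in those colors. The powers of two up to $k_a$ sum to less than $2k_a$. So these roads have total length at most $(8+4\sqrt5)A$.

By induction along the list, each retailer is joined to the depot in each of its colors. The roads have total length at most

$$(16+6\sqrt2+6\sqrt5)A\le38A.$$

Doubling and shortcutting the roads of each color gives the required tours. This proves Claim 1.5.

We now complete the proof of Theorem 1. By Claims 1.3 and 1.5, the mileage cost per unit time is at most

$$76\cdot\frac{128}{3}\cdot\frac{mZ}{\theta}\le80.6\,mZ.$$

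For $v\notin R$, let $s_v=0$, and let $\tau_v$ be the smallest power of two times $b$ that is at least $1/(80f_v)$. The order sets of these nodes are nested, so their average order cost is $\hat G_0(1/\tau)\le80\,\hat G_0(f)$. The truck and stop costs are at most $(c_0\max_{i\in R}f_i+\sum_ic_if_i)/\theta$. The average cost due to $G$ is thus at most $80\,\hat G(f)$.

For a route $e$, let $\sigma^e$ be the largest reorder interval of its nodes outside $R$, or zero if there are none. Suppose that a unit is needed at time $t$, either for a delivery or for demand at a node outside $R$. If the first node of $e$ is outside $R$, it orders the unit at the last multiple of $\sigma^e$ not after $t$. This is feasible, because $\sigma^e$ cannot increase when the first node of $e$ is deleted.

The unit waits at most $\sigma^e$ before time $t$. If $e$ ends at retailer $i$, the unit then waits $\tau_i/2$ on average. Its average age is at most $(\theta+\frac1{40})/\min_{v\in e}f_v$. The holding cost is therefore at most $80.55\,\mathcal H(f)$, and the total cost is at most $80.6\times1.001\,C^*\le81\,C^*$.

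For the running time, note that $q$ and $M$ have polynomially many digits. Store identical strands in groups with multiplicities. An anchor selects strands group by group, so it splits at most one group. Store each list as runs of consecutive labels; an insertion adds at most two runs. There are at most $2N$ interval endpoints and polynomially many distinct polygonal arcs. The lists, the sets $X_k$ and the blocks can therefore be computed in polynomial time. □

**Corollary 1.1** *Let $L$ satisfy the hypotheses of Theorem 1, and suppose that the true order cost $L'$ satisfies $L\le L'\le\alpha L$. Then some staggered power of two policy costs at most $81\sqrt\alpha$ times the optimum for $L'$.*

To see this, multiply all target intervals in the proof by $\sqrt\alpha$, or by a sufficiently close rational number. The holding cost bound grows by $\sqrt\alpha$, and the order cost bound under $L$ shrinks by $\sqrt\alpha$. The value $C^*$ remains a lower bound. Here $\alpha$ measures the distance from a class of costs that already contains planar tour lengths.

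## 3 One Warehouse Multi-Retailer Heuristics

The one warehouse multi-retailer system is the case in which $V\setminus R$ is a single node and $G_0$ is its fixed order cost. Theorem 1 applies directly. For this system the best ratios tabulated by Herer and Roundy are 2.70, 3.76 and 4.24 at $N=20$, $50$ and $100$. The next bound is smaller than theirs for every $N\ge13$, but gives up equal delivery intervals. We state it for all networks of Section 2.

**Theorem 2** *Suppose that $G$ has the form (1) and that $D$ is any metric. One can compute in polynomial time a randomized policy whose long run expected cost per unit time is at most $2.25\,C^*$.*

The proof combines Claim 1.1 with two known devices: independent random service times (see Bar-Noy et al. 2002) and a random base period (Teo and Bertsimas 2001).

**Proof:** Let $\mu=1/(\sqrt2\ln2)$ and $\eta=\sqrt{4+\mu^2}<2.246$. After a start-up order, dispatch each tour $P$ of (3) at the times of an independent Poisson process of rate $\eta w_P/2$. These times are drawn in advance, and each delivery covers demand until the next one.

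The expected mileage cost per unit time is at most $\eta mZ$. The truck and stop costs are at most $\eta/2$ times their terms in $\hat G(f)$. At any time, the expected time since the last delivery to $i$ is at most $2/(\eta f_i)$.

Choose $\log_2b$ uniformly from $[0,1)$. For $v\notin R$, round $\mu/(\eta f_v)$ to the geometrically nearest power of two times $b$. The rounding factor is $2^U$ with $U$ uniform on $[-\frac12,\frac12]$, and both $2^U$ and $2^{-U}$ have mean $\mu$. Hence

$$\mathbb E[1/\tau_v]=\eta f_v,\qquad \mathbb E[\tau_v]=\frac{\mu^2}{\eta f_v}.$$

Rounding preserves the order of the frequencies, and $\hat G_0$ is linear on vectors with a given order. The expected order cost of these nodes is therefore $\eta\hat G_0(f)$.

Shift their common schedule by an independent time that is uniform over its cycle, and supply each unit as in Theorem 1. The expected wait outside $R$ on route $e$ is at most $\mathbb E[\sigma^e]/2$. The expected holding cost is then at most

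$$\frac{4+\mu^2}{\eta}\,\mathcal H(f)=\eta\,\mathcal H(f).$$

The total is at most $1.001\,\eta\,C^*\le2.25\,C^*$. □

## 4 A Lower Bound for General Distances

The proof of Theorem 1 sorts curves by height, which is special to the plane. Some restriction on the distances is necessary.

**Theorem 3** *There are systems with metric distances, with only retailers and only mileage and holding costs, in which every staggered power of two policy costs $\Omega\bigl((\log N/\log\log N)^{1/4}\bigr)$ times the optimum.*

**Proof:** We use recursive edge replacement, as in Imase and Waxman (1991). Fix $n\ge3$, and put $\Delta=4n^3$ and $W=\Delta^{n-2}$.

A *gadget* has two ends and $n-1$ layers, each a copy of $\{1,\dots,\Delta\}^{n-2}$. The first end is adjacent to the whole first layer, and the second end to the whole last layer. A word in layer $i$ is adjacent to those words in layer $i+1$ that agree with it outside position $i$. A *forward* path is one that always moves toward the second end. Two layer vertices are joined by at most one forward path.

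Start with one edge of level 0 and length 1, with the depot at one end. For $j=1,\dots,n$, replace each edge of level $j-1$ by a gadget whose edges have level $j$ and length $n^{-j}$. Distances are shortest path lengths in the final graph. The retailers are all the layer vertices, so $\log N=O(n^2\log n)$.

Let $p_v$ be the probability that a uniformly random forward path through the final graph visits $v$. It is the same for all layer vertices of one gadget. Put $\ell_v=n^{-j}$ if $v$ is created at level $j$. Then $\sum_vp_v\ell_v=n-1$, so the weights $\pi_v=p_v\ell_v/(n-1)$ sum to one. Take $m=1$, and let the product of the holding cost rate and the demand rate of $v$ be $2\pi_vp_v$.

Suppose that we send the truck out and back along independent random forward paths, at the times of a Poisson process of rate one. By the renewal reward theorem, almost surely the average holding cost is 2 and the average mileage is at most 2. The optimum is therefore at most 4.

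Now take a staggered power of two policy. Its holding cost is at least $H=\sum_v\pi_vp_v\tau_v$. Keep only the retailers with $p_v\tau_v\le4H$, which have weight at least $3/4$. Thin the deliveries of each kept retailer to the interval $\tau'_v\in[4H/p_v,8H/p_v)$ that is a power of two times $b$. Neither step lengthens any tour.

Within a gadget, two kept retailers now have identical or disjoint delivery times. This partitions them into *classes*. For each class $S$ with $|S|\le2n$, *mark* the gadget edges on all forward paths between members of $S$. Such a class marks at most $|S|n^2$ edges, so a gadget has at most $Wn^3$ marked edges.

A random forward path through a gadget uses a given marked edge with probability $1/(W\Delta)$. The expected marked fraction of its $n$ edges is thus at most $n^2/\Delta=1/(4n)$.

Call a gadget *clean* if it does not lie inside the replacement of a marked edge. Summing over levels shows that the retailers of the other gadgets have weight at most $1/4$. So the kept retailers of clean gadgets have weight at least $1/2$.

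**Claim 3.1** *Consider one tour $P$ of the thinned policy. The sum of $\ell_v$ over the retailers of clean gadgets that receive a delivery on $P$ is at most $4|P|$.*

**Proof:** View $P$ as a walk in the final graph. An edge of any level is *crossed* if the edges of this walk contain a path between its ends inside its replacement. Let $u_j$ be the total length of the crossed edges of level $j$. Then $u_0\le\dots\le u_n\le|P|$.

Fix a gadget. Let $F$ be its set of crossed edges, and let $\nu$ be the number of marked edges in $F$. Let $\chi=1$ if $F$ connects the two ends, and $\chi=0$ otherwise. Put $\delta=|F|-n\chi\ge0$. The retailers of the gadget that receive a delivery form a set $S$ that is empty or a class. We show that

$$|S|\le2\delta+\chi+\nu. \tag{5}$$

Each member of $S$ is connected in $F$ to an end, so $|S|\le|F|$. This gives (5) if $\chi=0$ or $|S|>2n$.

Otherwise choose a simple path in $F$ from the first end to the second. If it has $g$ backward edges, then it has $n+2g$ edges. At most $\delta-2g$ members of $S$ lie off the path. Deleting the backward edges leaves $g+1$ forward pieces, which together contain at most $g+1+\nu$ members of $S$. This gives (5) again.

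Multiply (5) by the edge length of the gadget and sum over the clean gadgets.

- The terms in $\delta$ total at most $2\sum_j(u_j-u_{j-1})\le2u_n$.
- The terms in $\chi$ total at most $\sum_ju_{j-1}/n\le u_n$.
- The terms in $\nu$ total at most $u_n$, because marked edges of clean gadgets have edge-disjoint replacements.

This proves Claim 3.1.

By the claim, the mileage per unit time is at least $\frac14\sum_v\ell_v/\tau'_v$, summed over the kept retailers of clean gadgets. This is at least $(n-1)/(64H)$. The policy therefore costs at least

$$H+\frac{n-1}{64H}\ge\frac{\sqrt{n-1}}4.$$

Its ratio to the optimum is at least $\sqrt{n-1}/16$, which has the stated order. □

## 5 Future Research

We have shown that staggering gives power of two policies a constant performance bound in the plane, for costs of the form (1). The constant 81 multiplies several separate worst case losses, and we expect that it can be reduced considerably.

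Three questions remain open here. The first is whether a constant bound survives when $G$ is an arbitrary submodular function of the retailers. Our construction changes which retailers share a tour, and does not control such a cost. The second is whether Theorem 1 extends to planar road networks or to three dimensions. The third is to determine the exact growth of the worst case ratio in general metric spaces.
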